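# How Many Users Does Distributed K-means++ Need? Minimax Bounds for Center Initialization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed K-means++, each of $m$ users draws $K$ seeds from its own data and a server merges them. Armacki and Kar stated a mean-squared error (MSE) bound for this scheme which levels off at the cluster variance $\sigma^2$ and deteriorates with the largest distance between cluster means. We give a server rule, using the same messages, that removes both limitations whenever the mean separation $r$ exceeds four cluster radii. With $m_\star=\sigma\sqrt K/r$, its worst-case MSE is of order $K\sigma^2/m^2$ for $m\le m_\star$, then falls exponentially to order $\sigma^2(1+m_\star)/m$. A lower bound for all server rules matches this up to absolute constants, one of which enters the exponential term. The main step is to show that K-means++ covers each given cluster with probability at least of order $1/(1+m_\star)$, which is tight. We also show that the earlier bound for plain averaging can fail when $K$ is large, and prove a replacement.**

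***Index Terms*—distributed clustering, K-means++, center initialization, minimax risk, sampling bias**

## I. Introduction

Center-based clustering methods improve a set of $K$ centers by local steps, so a cluster that receives no initial center may never be found. The usual safeguard is K-means++ [1], recalled in Algorithm 1, which favors points far from the seeds already drawn. A single run can still miss a cluster.

When the data are spread over $m$ users, each user can draw its own seeds, and a cluster missed by one may be found by another. Armacki and Kar [2] quantified this effect for a server that clusters the $mK$ seeds and averages each group. Suppose the populations have radius $R$, variances $\sigma_k^2$, and means $\mu_k$ at mutual distances between $r$ and $D$. Their Theorem 1 states that, under sufficient separation, the output $\widetilde{\mathcal C}$ satisfies

$$\mathbb E\,d(\mu_k,\widetilde{\mathcal C})^2\le\sigma_k^2+2K(R^2+D^2)\Big(1-\frac{r^2-6R^2}{4K(D+2R)^2}\Big)^{mK}.\tag{1}$$

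This bound never falls below $\sigma_k^2$, and its second term starts to decay only when $m$ is of order $D^2/r^2$. Moreover, the server routines discussed in [2] need $r/R$ to grow at least like $\sqrt{mK}$. We ask what accuracy the seeds actually allow.

**Literature review.** Two lines of work bear on this question.

*a) Distributed clustering:* Reduced sensitivity to initialization was reported in [3], [4], and [2] is the closest theoretical work. One-shot schemes in which users solve a local clustering problem appear in [5], [6]. The guarantee in [6] concerns uniform distributions on balls, with infinite samples and separation polynomial in $K$. The admissible server routines used in [2] come from [7]. Bias correction for one-shot averaging was studied in [8], for smooth convex estimation.

*b) Initialization guarantees:* The expected cost of K-means++ is within a factor $O(\log K)$ of optimal [1]. The constant and the effect of extra seeds were refined in [9]–[12], and [13] obtains a constant factor with constant probability when the number of centers is random. These results concern the total cost on a finite dataset. We need the probability of reaching one specified population, and the law of the seed drawn there.

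**Contributions.** We first prove a tail bound for the distance from a given mean to the nearest covered cluster, with no dependence on $D$ (Lemma 1). We then remove the sampling bias at the server, which gives an MSE that vanishes as $m\to\infty$ for fixed local sample size and any $r>4R$ (Theorem 1). Theorem 2 is a matching lower bound for arbitrary server rules. Finally, we give a counterexample to (1) and a valid bound for the unmodified method of [2] (Example 1 and Theorem 3).

Several tools are borrowed. Counting covered clusters and wasted draws follows [1], [10], [13], and our hard instance builds on the orthogonal simplices of [1]. Inverse-probability weighting goes back to [14], and the hypercube prior is that of Assouad's method [15].

**Paper organization.** The model is in Section II and the server rule in Section III. Section IV contains the results and proofs, and Section V closes with open points.

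**Notation.** We write $[m]=\{1,\dots,m\}$ and $d(x,\mathcal C)=\min_{c\in\mathcal C}\|x-c\|$, with the Euclidean norm. The letter $C$ denotes an absolute constant, and $a\lesssim b$ means $a\le Cb$. Superscripts $i$ refer to users. Datasets are multisets.

## II. Problem Setup

There are $m\ge2$ users and $K\ge2$ populations, or clusters, $P_1,\dots,P_K$ on $\mathbb R^p$, with means $\mu_1,\dots,\mu_K$.

**Assumption 1.** *Each $P_k$ is supported in the closed ball $\mathcal B_k$ of radius $R$ around $\mu_k$, and $\mathbb E_{x\sim P_k}\|x-\mu_k\|^2\le\sigma_k^2$, where $0<\sigma_k\le R$.*

**Assumption 2.** *For some $r>4R$, we have $\|\mu_k-\mu_l\|\ge r$ whenever $k\ne l$.*

Theorem 1 of [2] requires $r\ge2(\alpha+1)R$ for some $\alpha>1$, which implies Assumption 2.

**Assumption 3.** *Every user holds $n\ge K$ samples from each population, and all samples are independent.*

For a generic user, $\mathcal D$ is the dataset and $\mathcal D_k$ is its part drawn from $P_k$. We set

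$$D=\max_{k,l}\|\mu_k-\mu_l\|,\qquad S=\sum_{k\in[K]}\sigma_k^2,\qquad m_\star=\sqrt S/r .$$

## III. Proposed Method

As in [2], the users independently run Algorithm 1 and send their $K$ seeds. We ask only that the seeds be listed in the order drawn.

---

**Algorithm 1** K-means++ [1]

1. Set $f_1\equiv1$.
2. For $t=1,\dots,K$, draw $c_t=x\in\mathcal D$ with probability $f_t(x)/\Phi_t$, where $\Phi_t=\sum_{y\in\mathcal D}f_t(y)$. Set $f_{t+1}=d(\cdot,\{c_1,\dots,c_t\})^2$.
3. Return $(c_1,\dots,c_K)$.

---

The opening seed $c_1$ is an unbiased sample from a uniformly chosen population. Later seeds are biased in two ways. The first is the factor $f_t(x)$, which the server can compute and divide out. The second is the dependence of $\Phi_1,\dots,\Phi_t$ on $x$. The server estimates this effect by assembling artificial users from opening seeds.

**Definition 1.** *A* replica *for cluster $k$ consists of points $x_0,\dots,x_n$ from that cluster, a set $\mathcal O$ with $n$ points from each other cluster, and $K-1$ draws of Algorithm 1 on $\mathcal O$. Let $f_1,\dots,f_K$ be the functions produced by these draws. For $\mathbf x=(x_1,\dots,x_n)$ and $t\in[K]$, put*

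$$F_t=\sum_{a=1}^nf_t(x_a),\quad O_t=\sum_{y\in\mathcal O}f_t(y),\quad h_t=\frac{F_t}{O_t+F_t},\quad g_t=h_t\prod_{s<t}(1-h_s).$$

*With $\mathbf x'=(x_0,x_2,\dots,x_n)$ and a reference point $z$, define*

$$G_z(\mathbf x)=\sum_{t=1}^Kg_t\frac{nf_t(z)}{F_t},\qquad U_z=\tfrac12\big(G_z(\mathbf x)-G_z(\mathbf x')\big)(x_1-x_0).$$

Let $b=\lfloor m/3\rfloor$, and let $I_1,I_2,I_3$ be the first three consecutive blocks of $b$ users. Put $T=\lfloor b/(2K(n+1))\rfloor$.

---

**Algorithm 2** Debiased aggregation at the server

**Require:** $K$, $n$, the ordered seeds, and a threshold $\eta\in[2R,r-2R)$.

Join seeds at distance at most $\eta$, and call the connected components *groups*. For each group:

1. For each user $i$ represented in the group, let $X^i$ be its earliest seed there, and let $f^i$ be the function $f_t$ used to draw it. Let $z=X^i$ for the smallest such $i$.
2. If $I_1$ or $I_2$ is not represented, output $z$ and go to the next group.
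3. If $T\ge1$ and there are $K$ groups, each with at least $T(n+1)$ opening seeds from $I_3$, use those seeds in user order to build $T$ disjoint replicas. Let $\widehat\beta$ be the average of their statistics $U_z$. Otherwise let $\widehat\beta=0$.
4. With $w^i=f^i(z)/f^i(X^i)$ and sums over the represented users of $I_2$, output the projection of
$$\frac{\sum_iw^iX^i-b\widehat\beta}{\sum_iw^i}$$
onto the ball of radius $\eta$ around $z$.

Return the set $\widetilde{\mathcal C}$ of outputs, repeating one of them if there are fewer than $K$.

---

Seeds from the same population are at most $2R$ apart, and seeds from different populations are at least $r-2R$ apart. The groups are therefore always the true ones.

## IV. Theoretical Analysis

We first study one run of Algorithm 1.

**Definition 2.** *A cluster is* covered *once a seed has been drawn from it, and a draw from an already covered cluster is* wasted*. We denote by $\pi_k$ the probability that a run covers cluster $k$, and by $\Delta_k$ the distance from $\mu_k$ to the nearest mean of a cluster covered by the run.*

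Suppose that cluster $k$ is uncovered before draw $t\ge2$. Every point of $\mathcal B_k$ is then at distance more than $r/2>2R$ from the seeds, so

$$f_t(x)\ge r^2/4\quad\text{and}\quad f_t(x)\le4f_t(x')\qquad\text{for all }x,x'\in\mathcal B_k.\tag{2}$$

The second inequality also holds for $t=1$.

**Lemma 1.** *Under Assumptions 1–3, for every $k$ and $s\ge r$, with $\zeta=\sqrt S/s$,*

$$\mathbb P(\Delta_k\ge s)\le\min\Big\{32\zeta^2,\;1-\frac1{52+178\zeta}\Big\}\le\Big(1+\frac1{1000\zeta}\Big)^{-2}.$$

*In particular, $1-\pi_k\le32m_\star^2$ and $1/\pi_k\le52+178m_\star$.*

*Proof.* For a covered cluster $l$ with earliest seed $X_l$, let $H_l=\sum_{y\in\mathcal D_l}\|y-X_l\|^2$. Let $V_t$ be the sum of $H_l$ over clusters covered before draw $t$, and let $V=V_{K+1}$. Given the data, the past, and that the current draw is the first in cluster $l$, each sample of $\mathcal D_l$ has probability at most $4/n$, by (2). Hence

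$$\mathbb EV\le\sum_l\frac4n\,\mathbb E\sum_{x,y\in\mathcal D_l}\|x-y\|^2\le8nS.$$

Let $\tau$ be the first draw from a cluster whose mean is at distance less than $s$ from $\mu_k$, with $\tau=\infty$ if there is none. Put $u=\mathbb P(\tau\le K)=1-\mathbb P(\Delta_k\ge s)$.

Condition on the data and the past, and suppose $2\le t\le\tau$. Draw $t$ is wasted with probability at most $V_t/\Phi_t$. It falls in cluster $k$, so that $\tau=t$, with probability at least $n(s-2R)^2/\Phi_t\ge ns^2/(4\Phi_t)$. For $\lambda\in(0,\infty]$, let $W_\lambda$ count the wasted draws $t\le\min\{\tau,K\}$ with $V_t\le\lambda$. Comparing the two probabilities and summing over $t$ gives

$$\mathbb EW_\lambda\le\frac4{ns^2}\,\mathbb E\big[V_\tau\mathbf 1\{\tau\le K,\,V_\tau\le\lambda\}\big]\le\frac4{ns^2}\min\{8nS,\lambda u\}.\tag{3}$$

If $\tau=\infty$, then $K$ draws cover fewer than $K$ clusters, so $W_\infty\ge1$. Thus $1-u\le32\zeta^2$.

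Next let $j=\lceil\zeta\rceil$, which is at most $K$ because $\zeta\le\sqrt K/4$. Let $J$ consist of the $j$ clusters with means nearest to $\mu_k$, including $k$. Suppose that no cluster of $J$ is covered before draw $t\ge2$, and let $\rho\ge r$ be the distance from $\mu_k$ to the nearest covered mean. All means in $J$ lie within $\rho$ of $\mu_k$. Therefore $f_t\le(2\rho+2R)^2\le25\rho^2/4$ on the clusters of $J$, while $f_t\ge\rho^2/4$ on $\mathcal D_k$.

So the draw is at most $25j$ times as likely to fall in $J$ as in cluster $k$. This is also true for $t=1$. Summing over $t$, the run enters $J$ with probability at most $25j\pi_k\le25ju$.

If the run never enters $J$, at least $j$ draws are wasted. Taking $\lambda=16nS$, we see that one of four events must occur: the run enters $J$, or $\tau\le K$, or $V>\lambda$, or $W_\lambda\ge j$. By Markov's inequality and (3),

$$1\le25ju+u+\frac12+\frac{64\zeta^2u}{j}\le\frac12+(26+89\zeta)u.$$

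This proves the first inequality of the lemma.

For the second, if $\zeta\le1/6$, then $32\zeta^2(1+1/(1000\zeta))^2=32(\zeta+0.001)^2\le1$. If $\zeta>1/6$, then $52+178\zeta\le500\zeta$, and we apply $1-2x\le(1+x)^{-2}$. □

Lemma 1 controls whether a cluster receives a seed. The next lemma controls where that seed lies.

**Lemma 2.** *Let Assumptions 1–3 hold. Let $A$ be the event that a run covers cluster $k$, let $X$ be its earliest seed there, and let $f$ be the function used to draw $X$. Put $H=\sum_{y\in\mathcal D_k}\|y-X\|^2$.*

*(i) $\mathbb E[\|X-\mu_k\|^2\mid A]\le16\sigma_k^2$ and $\mathbb E[H\mid A]\le32n\sigma_k^2$.*

*(ii) Fix $z\in\mathcal B_k$ and let $\beta=\mathbb E\big[\mathbf 1_A\frac{f(z)}{f(X)}(X-\mu_k)\big]$. For a replica made of independent samples from the populations,*

$$\mathbb EU_z=\beta,\qquad\|\beta\|\lesssim\pi_k\sigma_k/n,\qquad\mathbb E\|U_z\|^2\lesssim\pi_k\sigma_k^2/n^2.$$

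*(iii) $\|\mathbb E[X-\mu_k\mid A]\|\lesssim\sigma_k^2/r$.*

*Proof.* Write $\mathcal D_k=\mathbf x$ and $\mathcal O=\mathcal D\setminus\mathcal D_k$. Let $\Gamma$ consist of $\mathcal O$ and $K-1$ draws of Algorithm 1 on $\mathcal O$, so that $\Gamma$ is independent of $\mathbf x$. Until it covers $k$, the true run can be generated as follows. At step $t$, with probability $h_t$, draw from $\mathcal D_k$ proportionally to $f_t$. Otherwise take the $t$-th seed of $\Gamma$, or stop if $t=K$. Hence, for bounded measurable $\phi$,

$$\mathbb E[\mathbf 1_A\phi(X,f,\mathbf x)]=\mathbb E\sum_{t=1}^Kg_t\sum_{a=1}^n\frac{f_t(x_a)}{F_t}\phi(x_a,f_t,\mathbf x).\tag{4}$$

Let $Q(\mathbf x)=\sum_tg_t=1-\prod_t(1-h_t)$, so that $\mathbb EQ=\pi_k$. For any $\mathbf x,\mathbf y\in\mathcal B_k^n$, (2) gives $F_t(\mathbf x)\le4F_t(\mathbf y)$. Bernoulli's inequality then gives $1-h_t(\mathbf x)\ge(1-h_t(\mathbf y))^4$, and so $Q(\mathbf x)\le1-(1-Q(\mathbf y))^4\le4Q(\mathbf y)$. The quantity $Q^*=\sup_{\mathbf x}Q(\mathbf x)\le1$ depends only on $\Gamma$, and averaging over $\mathbf y$ shows

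$$\mathbb EQ^*\le4\pi_k.\tag{5}$$

Part (i) follows from (4), (5) and $f_t(x_a)/F_t\le4/n$.

For (ii), (4) and symmetry in $x_1,\dots,x_n$ give $\beta=\mathbb E[G_z(\mathbf x)(x_1-\mu_k)]$. Independence gives $\mathbb E[G_z(\mathbf x)(x_0-\mu_k)]=0$. These identities, and the two obtained by exchanging $x_0$ and $x_1$, yield $\mathbb EU_z=\beta$.

The $t$-th term of $G_z$ is at most $4g_t$ and equals

$$nf_t(z)\prod_{s<t}O_s\Big/\prod_{s\le t}(O_s+F_s).$$

Move $x_1$ at unit speed along a segment in $\mathcal B_k$. Each $\sqrt{f_s}$ is 1-Lipschitz and $f_1$ is constant. By (2), the derivative of $f_s(x_1)$ is thus almost everywhere at most $4f_s(x_1)/r\le16F_s/(nr)$ in absolute value. The derivative of $G_z$ is therefore bounded in absolute value by

$$\frac{64}{nr}\sum_tg_t\sum_{s\le t}h_s=\frac{64}{nr}\sum_sh_s\sum_{t\ge s}g_t\le\frac{64}{nr}\sum_sg_s\le\frac{64Q^*}{nr},$$

where we used $\sum_{t\ge s}g_t\le\prod_{t<s}(1-h_t)$. Since $\|x_1-x_0\|\le r/2$,

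$$\|U_z\|\le\frac{32Q^*}{nr}\|x_1-x_0\|^2\le\frac{16Q^*}{n}\|x_1-x_0\|.$$

Taking first and second moments and using (5) proves (ii).

For (iii), (4) gives $\mathbb E[\mathbf 1_A(X-\mu_k)]=\mathbb E[G_{x_1}(\mathbf x)(x_1-\mu_k)]$. The additional dependence on $x_1$ through the subscript adds at most $16Q^*/r$ to the Lipschitz constant. The same exchange of $x_0$ and $x_1$ bounds the norm of this expectation by $40\,\mathbb E[Q^*\|x_1-x_0\|^2]/r\lesssim\pi_k\sigma_k^2/r$. □

We can now state the main result.

**Theorem 1.** *Under Assumptions 1–3, the output of Algorithm 2 satisfies, for every $k\in[K]$,*

$$\mathbb E\,d(\mu_k,\widetilde{\mathcal C})^2\lesssim\frac{\sigma_k^2(1+m_\star)}{m}+\Big(r^2+\frac S{m^2}\Big)\Big(1+\frac1{1000\,m_\star}\Big)^{-2m}.\tag{6}$$

*It also satisfies the instance-dependent bound*

$$\mathbb E\,d(\mu_k,\widetilde{\mathcal C})^2\le\frac{C\sigma_k^2}{m\pi_k}+4D^2(1-\pi_k)^m.\tag{7}$$

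For the converse, a *server rule* is any possibly randomized map from the $m$ ordered seed lists to $K$ points. Fix $m,K,n,\sigma,R,r$. Let $\mathcal R$ be the infimum over server rules of the worst-case value of $\max_k\mathbb E\,d(\mu_k,\widetilde{\mathcal C})^2$. The worst case is over all dimensions and all populations satisfying Assumptions 1–3 with $\sigma_k=\sigma$.

**Theorem 2.** *Let $m,K\ge2$, $n\ge K$ and $0<\sigma\le R<r/4$. With $m_\star=\sigma\sqrt K/r$, define*

$$\Psi(a)=\frac{\sigma^2(1+m_\star)}m+\Big(r^2+\frac{K\sigma^2}{m^2}\Big)\Big(1+\frac a{m_\star}\Big)^{-2m}.$$

*Then $\Psi(25)\lesssim\mathcal R\lesssim\Psi(1/1000)$.*

Three remarks precede the proofs.

**Remark 1.** *Unlike (1), the bound (6) tends to zero with $m$ and does not involve $D$. The decay factor per user in (1) is always at least $3/4$, while in (6) it is $O(m_\star^2)$ for small $m_\star$. The second term of (7) never exceeds that of (1), since $K\ge2$ and [2, Lemma 1] gives $1-\pi_k\le\big(1-\frac{r^2-6R^2}{4K(D+2R)^2}\big)^K$.*

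**Remark 2.** *The risk $\mathcal R$ is of order $K\sigma^2/m^2$ for $m\le m_\star$, and of order $\sigma^2(1+m_\star)/m$ for $m\ge C(1+m_\star)\log(r/\sigma)$. Reaching an MSE equal to a fixed small fraction of $r^2$ takes $\Theta(1+m_\star)$ users. For fixed $r/\sigma$, this is $\Theta(\sqrt K)$.*

**Remark 3.** *Theorem 2 concerns users who send K-means++ seeds, which is the mechanism studied in [2]. It does not restrict protocols with other messages, such as local cluster means. The hard instances are high-dimensional, and we have not optimized constants.*

*Proof of Theorem 1.* We split the expectation according to which users cover cluster $k$.

*No user covers $k$.* This is the event that $\Delta=\min_i\Delta_k^i\ge r$. The output for any covered cluster lies within $\eta+R<r$ of its mean, so $d(\mu_k,\widetilde{\mathcal C})\le2\Delta$. The contribution is thus at most $4D^2(1-\pi_k)^m$.

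Also, Lemma 1 and independence give $\mathbb P(\Delta\ge s)\le(1+s/(1000\sqrt S))^{-2m}$ for $s\ge r$. Put $L=r+1000\sqrt S$. Substituting $s=r+Lx$, we obtain

$$\begin{aligned}\mathbb E\Delta^2&=r^2\,\mathbb P(\Delta\ge r)+\int_r^\infty2s\,\mathbb P(\Delta\ge s)\,ds\\&\le\Big(1+\frac1{1000m_\star}\Big)^{-2m}\Big(r^2+\frac{2rL}{2m-1}+\frac{2L^2}{(2m-1)(2m-2)}\Big).\end{aligned}$$

This is at most a constant times the second term of (6). Since $1/\pi_k\lesssim1+m_\star$, it remains to show that the other cases contribute $O(\sigma_k^2/(m\pi_k))$.

*Some user covers $k$, but $I_1$ or $I_2$ does not.* This event has probability at most

$$2(1-\pi_k)^b\le\frac2{1+b\pi_k}\le\frac6{m\pi_k}.$$

Given the set of covering users, the output $z$ has the law of $X$ given $A$. Lemma 2(i) gives the required bound.

*Both $I_1$ and $I_2$ cover $k$.* Here $b\ge1$, so $m\lesssim b$. Condition on the runs in $I_1$, which fixes $z$ and the vector $\beta$ of Lemma 2. Then $\widehat\beta$ is independent of the runs in $I_2$. Let $v=\mathbb E\|U_z\|^2\ge\|\beta\|^2$.

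Suppose $T\ge1$. The number of opening seeds of $I_3$ in a given population is binomial with mean $b/K\ge2T(n+1)$. By Chebyshev's inequality and a union bound, step 3 lacks enough seeds with probability at most $4K^2/b\le2/T$. Given their population labels, the opening seeds are independent samples from those populations. Thus $\mathbb E\|\widehat\beta-\beta\|^2\le3v/T$. If $T=0$, this error is $\|\beta\|^2\le v$. In both cases, Lemma 2(ii) and $n\ge K$ give

$$\mathbb E\|\widehat\beta-\beta\|^2\le\frac{6v}{T+1}\le\frac{12K(n+1)v}{b}\lesssim\frac{\pi_k\sigma_k^2}{b}.\tag{8}$$

Let $M\sim\mathrm{Bin}(b,\pi_k)$ count the covering users in $I_2$, and put $\nu=b\pi_k$. Given this set of users, the vectors $Z^i=w^i(X^i-\mu_k)$ are independent with mean $\beta/\pi_k$. By (2) we have $1/4\le w^i\le4$, so their second moments are at most $256\sigma_k^2$.

The ball in step 4 contains $\mu_k$, so projecting cannot increase the error. Hence

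$$d(\mu_k,\widetilde{\mathcal C})\le\frac4M\Big\|\sum_i\Big(Z^i-\frac\beta{\pi_k}\Big)+(M-\nu)\frac\beta{\pi_k}+b(\beta-\widehat\beta)\Big\|.$$

By (8) and $\|\beta\|/\pi_k\lesssim\sigma_k$, this case contributes at most

$$C\sigma_k^2\;\mathbb E\Big[\mathbf 1\{M\ge1\}\Big(\frac1M+\frac{(M-\nu)^2}{M^2}+\frac\nu{M^2}\Big)\Big].$$

The binomial law satisfies $\mathbb E\frac1{M+1}\le\nu^{-1}$ and $\mathbb E\frac1{(M+1)(M+2)}\le\nu^{-2}$. So the first and third terms have expectations at most $2/\nu$ and $6/\nu$. For the middle term, we split at $M=\nu/2$ and use the Chernoff bound, obtaining $4/\nu+\nu^2e^{-\nu/8}\lesssim1/\nu$. The contribution is $O(\sigma_k^2/\nu)$, as required. □

*Proof of Theorem 2.* The upper bound is (6). For the lower bound, set

$$\rho=\max\Big\{r,\frac{\sigma\sqrt K}{50m}\Big\},\quad y=\frac\rho{\sigma\sqrt K},\quad\nu=\min\{1,50y\},\quad\delta^2=\frac1{2m\nu}\le\frac12 .$$

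Let $j=\lceil1/y\rceil$ if $y\le1/50$, and $j=2$ otherwise. Then $2\le j\le K$, since $1/y\le\sqrt K/4$.

*Construction.* Put $a_l=\rho$ for $l\le j$ and $a_l=L$ for $l>j$, where $L\ge\rho$. Give each population its own orthogonal copy of $\mathbb R^{2N}$. A sample of $P_l$ is

$$N^{-1/2}\big(a_lu_l,\tfrac\sigma2\xi\big),$$

where $u_l,v_l\in\{\pm1\}^N$ are parameters and $\xi\in\{\pm1\}^N$ has independent entries with $\mathbb E\xi=\delta v_l$. The radii are at most $\sigma$ and the means are at least $\rho$ apart, so the assumptions hold. Draw $(u_1,v_1)$ uniformly and fix the other parameters. It suffices to bound the average error for $\mu_1$.

Samples from populations $l\ne l'$ have squared distance exactly $a_l^2+a_{l'}^2+\sigma^2/2$. As $N\to\infty$, the squared distance between two samples of one population converges in probability to $\gamma=\sigma^2(1-\delta^2)/2\in[\sigma^2/4,\sigma^2/2]$.

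The law of the sample indices drawn by Algorithm 1 is a function of these distances. It is continuous at their limit, where all normalizers are positive. Up to $o(1)$ in total variation, we may therefore draw the indices according to the limiting distances, independently of the parameters and data.

We may also project each output onto the cube $[-\rho/\sqrt N,\rho/\sqrt N]^{2N}$ in the first copy, since this cube contains $\mu_1$. The loss is then at most $8\rho^2$, so the change of law alters its expectation by $o(1)$.

*Posterior error.* Reveal the indices to the server, and let $M$ be the total number of seeds from $P_1$. Given the observations, the $2N$ coordinates of $\mu_1$ are independent. For each output $c$, the loss $\|c-\mu_1\|^2$ has conditional variance $O(\rho^4/N)$, and its conditional mean is at least the total posterior variance of $\mu_1$. Taking the minimum over $K$ outputs thus gains at most $O(K\rho^2/\sqrt N)$.

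If $M=0$, the first $N$ coordinates have total posterior variance $\rho^2$. For an entry of $v_1$, let $\varphi_\pm$ be the two likelihoods of its $M$ observations. By Cauchy–Schwarz, its expected posterior variance given $M$ is

$$\sum\frac{2\varphi_+\varphi_-}{\varphi_++\varphi_-}\ge\Big(\sum\sqrt{\varphi_+\varphi_-}\Big)^2=(1-\delta^2)^M\ge1-\delta^2M.$$

Letting $N\to\infty$ yields

$$\mathcal R\ge\rho^2\,\mathbb P(M=0)+\tfrac14\sigma^2\delta^2(1-\delta^2\,\mathbb EM).\tag{9}$$

*Counting seeds.* Now let $L\to\infty$. In the limit, a user's first $K-j+1$ draws cover every population $l>j$ and exactly one of the first $j$, which is uniform by symmetry. Let $Y$ be the user's number of seeds from $P_1$. We claim that, in this limit,

$$\mathbb EY\le\nu,\qquad\mathbb P(Y=0)\ge(1+25y)^{-2}.\tag{10}$$

In each of the remaining $j-1$ draws, every undrawn sample has weight at least $\sigma^2/4$. So $\Phi_t\ge nK\sigma^2/8$, while population 1 has total weight at most $3n\rho^2$.

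If $y\le1/50$, this gives $\mathbb EY\le1/j+24(j-1)y^2\le25y$. Hence $\mathbb P(Y=0)\ge1-25y\ge(1+25y)^{-2}$, as $25y\le1/2$.

If $y>1/50$, then $j=2$ and $\mathbb EY\le1$ by symmetry. With probability $1/2$, population 1 is uncovered before the last draw. The other populations then have total weight $(K-1)(n-1)\gamma\ge nK\sigma^2/16$. So $\mathbb P(Y=0)\ge1/(2+96y^2)\ge(1+25y)^{-2}$. This proves (10).

By (9), (10) and the independence of users,

$$\mathcal R\ge\rho^2(1+25y)^{-2m}+\frac{\sigma^2}{16m\nu}.$$

If $\rho=r$, then $y=1/m_\star$, $1+m_\star\le51/\nu$ and $K\sigma^2/m^2\lesssim r^2$. Hence $\Psi(25)\lesssim\mathcal R$.

Otherwise $y=1/(50m)$ and $m<m_\star\le\sqrt K$. The first term is then at least $K\sigma^2/(2500e\,m^2)$, while $\Psi(25)\le4K\sigma^2/m^2$. □

We finally return to plain averaging. Following [2], [7], a clustering routine is *$\alpha$-admissible* if, suitably tuned, it recovers every partition with the following property: any two part averages are more than $\alpha$ times as far apart as any point is from its own part average. Joining points within twice the largest part radius shows that threshold linkage is 4-admissible.

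The bound (1) is stated for any $\alpha$-admissible routine and $r\ge2(\alpha+1)R$. Its proof bounds the error of a correctly grouped average by $\sigma_k^2$. That step does not account for the preference of K-means++ for outliers.

**Example 1.** Let $\epsilon=10^{-4}$ and let $e_1,\dots,e_K$ be orthonormal. Let $P_1$ put mass $\epsilon$ at $Re_1$ and the rest at $0$. For $l\ge2$, let $P_l$ be the point mass at $10Re_l$. The hypotheses of (1) hold with $\alpha=4$, $r=10R$ and $\sigma_l^2=\epsilon R^2$ for all $l$.

As $K\to\infty$ with $n\ge K$, a user holds at least $\epsilon n/2$ copies of each atom of $P_1$ with probability tending to one. On that event, after $t\ge1$ draws, an undrawn atom has weight at least $\epsilon nR^2/2$. The total weight is at most $200(K+1-t)nR^2$. So the atom is never drawn with probability at most

$$\exp\Big(-\frac\epsilon{400}\sum_{s=2}^K\frac1s\Big)\longrightarrow0.$$

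No user draws a location twice. Fix a large $K$ and let $m\to\infty$. All clusters are eventually covered, and by the law of large numbers the first group average converges to a point close to $Re_1/2$. The MSE for $\mu_1$ then has a limit above $R^2/5$, whereas the right side of (1) tends to $10^{-4}R^2$.

The following bound accounts for this bias.

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose the server forms $K$ groups with a suitably tuned $\alpha$-admissible routine, where $r\ge2(\alpha+1)R$, and outputs their averages. With $\Lambda=1+(R/r)\log K$,*

$$\mathbb E\,d(\mu_k,\widetilde{\mathcal C})^2\le C\Lambda^2\Big(\frac{\sigma_k^2(1+m_\star)}m+\frac{\sigma_k^4}{r^2}\Big)+(D+R)^2\sum_{l\in[K]}(1-\pi_l)^m.$$

**Remark 4.** *For the routines discussed in [2], $\sqrt{mK}R\lesssim r$. The bound is then at most $O(\sigma_k^2/m)+K(D+R)^2(32m_\star^2)^m$, with $m_\star^2\lesssim1/m$. In that regime the unmodified method already attains the rate $1/m$.*

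*Proof of Theorem 3.* Every output lies within $D+R$ of $\mu_k$. The event that some cluster is missed by all users therefore contributes at most the last term.

Otherwise, the true groups have radii strictly below $2R$ and averages at least $r-2R\ge2\alpha R$ apart, so they are recovered. Let $M$ users cover $k$, and let user $i$ draw $E^i$ further seeds there after its earliest seed $X^i$. Then

$$d(\mu_k,\widetilde{\mathcal C})\le\frac1M\Big\|\sum_i(X^i-\mu_k)\Big\|+\frac RM\sum_iE^i.\tag{11}$$

Before draw $t\ge2$, at least $K-t+1$ clusters are uncovered, so $\Phi_t\ge(K-t+1)nr^2/4$. Once $X$ has been drawn, draw $t$ falls in cluster $k$ with conditional probability at most $4H/((K-t+1)nr^2)$. These bounds sum to some $\lambda\lesssim H\log K/(nr^2)$. Given the data and the run up to $X$, the count $E$ thus has mean at most $\lambda$ and second moment at most $\lambda+\lambda^2$. Lemma 2(i) and $H\le4nR^2$ now give

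$$R\,\mathbb E[E\mid A]\lesssim\Lambda\sigma_k^2/r,\qquad R^2\,\mathbb E[E^2\mid A]\lesssim\Lambda^2\sigma_k^2.$$

We bound the right side of (11) on the larger event $M\ge1$. Given the set of users covering $k$, the pairs $(X^i,E^i)$ are independent, each with its law given $A$. By the last display and Lemma 2(i) and (iii), the right side of (11) has conditional second moment $O(\Lambda^2(\sigma_k^2/M+\sigma_k^4/r^2))$. Finally, $\mathbb E[\mathbf 1\{M\ge1\}/M]\le2/(m\pi_k)$, and Lemma 1 completes the proof. □

## V. Conclusion

The benefit of pooling K-means++ seeds is governed by $m_\star=\sigma\sqrt K/r$. In the worst case, order $1+m_\star$ users are necessary and sufficient to locate each mean to within a fixed fraction of the separation, in mean square. With more users, a debiased average attains the optimal error $\sigma^2(1+m_\star)/m$, whereas plain averaging can retain a bias comparable to the cluster radius. The exact constant in the exponential term and the optimal rate in fixed dimension remain open.
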